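# THE PRICE OF INERTIA CONTROL IN GENERAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertia-controlling method with no temporary constraints moves only in faces on which the reduced Hessian has at most one nonpositive eigenvalue. We ask how many extra steps this restriction can force. The comparison is made among polygonal paths that stay in the initial level set, with arbitrary directions and uphill moves allowed. For every $n\ge4$ we construct a quadratic program with $n$ variables, $3n-2$ constraints, exactly two negative eigenvalues and a unique Karush-Kuhn-Tucker point. One descent step leads from a nondegenerate vertex to this point, but every path that obeys the restriction needs at least $2^{n-3}$ steps. An exponential gap also occurs when all constraints are simple bounds. Conversely, in a bounded level set, any path whose ends obey the restriction can be replaced by one that obeys it throughout. The number of steps grows by a factor of at most $(m+2)^{O(n_++\log n)}$, where $m$ is the number of constraints and $n_+$ is the number of *positive* eigenvalues of the Hessian.

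**Key words.** Nonconvex quadratic programming, inertia-controlling methods, reduced Hessian, level sets, lower bounds.

## 1. Introduction

We consider the quadratic program (QP)

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \varphi(x)=c^Tx+\tfrac12x^THx\qquad\text{subject to}\quad \mathcal Ax\ge\beta, \tag{1.1}$$

where $H$ is symmetric and $\mathcal A$ has $m\ge1$ rows $a_i^T$. A constant may be added to $\varphi$ when convenient. We write $g(x)=c+Hx$ for the gradient, $P$ for the feasible region, and $n_+$ for the number of positive eigenvalues of $H$.

Gill, Murray, Saunders and Wright [8] call an active-set method for (1.1) *inertia-controlling* if none of its working sets gives a reduced Hessian with two or more nonpositive eigenvalues. The idea goes back to Fletcher [6] and underlies later methods such as that of Gill and Wong [9]. The methods of Murray [14] and of Bunch and Kaufman [3] impose no such limit. The advantages of the limit for the linear algebra of an iteration are explained in [8]. Its effect on the *number* of iterations does not appear to have been studied, and is the subject of this paper.

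There is reason to expect the effect to be small. Morse theory shows that, generically, local minimizers are linked through saddle points with a single negative eigenvalue (see Jongen, Jonker and Twilt [10], and Floudas and Jongen [7]). We confirm that the limit does not disconnect a bounded level set, and we bound the length of the detours that it causes. We then show that the detours can nevertheless be exponentially long. This happens when $H$ has just two nonpositive eigenvalues, the first case in which the limit excludes anything, and on a problem that a single descent step would solve.

The closest earlier results are lower bounds that hold for all pivot rules. Disser and Mosis [4] obtain an exponential bound for an active-set method with a polynomial objective on the cube. Bach, Disser, Huiberts and Mosis [1] do so for a concave quadratic. In both examples the method follows edges and is offered only one improving edge at a time. Our bound allows any directions and steplengths, faces of any dimension, and any uphill movement within the initial level set. It also identifies the limit on inertia as the cause of the delay, since the same paths without the limit need only one step. No concave problem can exhibit such a gap (see Theorem 3.3).

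A different distinction between one and two negative eigenvalues is drawn by Kontogiannis, Pagourtzis and Panageas [13]. With one, they find a local minimizer in polynomial time. With two, they show that finding a Karush-Kuhn-Tucker (KKT) point is CLS-complete, building on Fearnley, Goldberg, Hollender and Savani [5]. That hardness is conditional and applies to all algorithms, whereas our bound is unconditional and specific to inertia control.

Two ingredients of our example are borrowed. Repeated folding by pairs of inequalities is familiar from Klee and Minty [12] and from Ben-Tal and Nemirovski [2]. Quadratic terms with geometrically decreasing weights are used in [5], and it is observed in [13] that they leave only two negative eigenvalues. The new ingredient is a geometrically *increasing* sequence of offsets, which makes faces with fewer negative eigenvalues too expensive to use as shortcuts.

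Section 2 defines the paths to be compared. The upper bound is derived in Section 3 and the lower bound in Section 4. Section 5 treats simple bounds, and Section 6 lists some open questions.

## 2. Controlled Paths

**2.1. The inertia of a face.** For a nonempty face $G$ of $P$, let $\operatorname{lin}G$ be the subspace parallel to its affine hull, and let $\partial G$ be its relative boundary. Let $\nu(G)$ be the number of nonpositive eigenvalues of $Z^THZ$, where the columns of $Z$ form a basis for $\operatorname{lin}G$. Equivalently, $\nu(G)$ is the largest dimension of a subspace of $\operatorname{lin}G$ on which $p^THp\le0$. Hence $\nu(G')\le\nu(G)$ whenever $G'\subseteq G$.

For $x\in P$, let $F(x)$ be the smallest face containing $x$, and put $\nu(x)=\nu(F(x))$. The subspace $\operatorname{lin}F(x)$ is the null space of all the constraints active at $x$.

**2.2. Paths in a level set.** Given a number $\gamma$, define the level set

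$$\mathcal L=\{x\in P:\ \varphi(x)\le\gamma\}.$$

A *path* is a continuous curve made up of finitely many line segments, called its *steps*. A path lies in $\mathcal L$ if every point of every step does. It is *controlled* if $\nu(x)\le1$ at all of its points.

The methods of [8] may start with *temporary constraints*, which are not part of (1.1) and serve to make the first reduced Hessian positive definite. None is needed at a vertex.

**Lemma 2.1.** *The iterates of an inertia-controlling method that starts at $x_0$ and uses no temporary constraints trace a controlled path in $\mathcal L$, with $\gamma=\varphi(x_0)$.*

*Proof.* The objective does not increase along any step. The constraints of the working set are active at every point $x$ of the step, so $\operatorname{lin}F(x)$ lies in their null space. Therefore $\nu(x)\le1$. ∎

A lower bound for controlled paths thus applies to every rule for deleting and adding constraints. It counts only nonzero steps, and so owes nothing to cycling.

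## 3. An Upper Bound

Throughout this section, $\mathcal L$ is assumed to be bounded. We make repeated use of the implication

$$g(x)^Tp\le0\ \text{ and }\ p^THp\le0\quad\Longrightarrow\quad\varphi(x+p)\le\varphi(x). \tag{3.1}$$

For a step $[x,x']$ we write $x_\theta=(1-\theta)x+\theta x'$, where $0\le\theta\le1$. Note that $g(x_\theta)=(1-\theta)g(x)+\theta g(x')$.

**3.1. Moving a path to the boundary of a face.** Two nonpositive eigenvalues provide a direction that is nonincreasing at both ends of a step at once.

**Lemma 3.1.** *Let $G$ be a face with $\nu(G)\ge2$. If two points of $\partial G$ are joined by a path of $r\ge1$ steps in $G\cap\mathcal L$, they are joined by a path of at most $3mr$ steps in $\partial G\cap\mathcal L$.*

*Proof.* Fix a two-dimensional subspace $N\subseteq\operatorname{lin}G$ on which $p^THp\le0$. For each $x\in G\cap\mathcal L$, choose a closed half-plane $N_x\subset N$, bounded by a line through the origin, on which $g(x)^Tp\le0$. Define

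$$K_x=G\cap(x+N_x),\qquad B_x=K_x\cap\partial G.$$

By (3.1), $K_x$ lies in $\mathcal L$, and hence is a polytope.

We claim that $B_x$ is connected. If $K_x$ misses the relative interior of $G$, then $B_x=K_x$. Otherwise $K_x$ is a two-dimensional polygon, and $B_x$ is its boundary with at most one open segment removed. That segment is the intersection of the bounding line of $x+N_x$ with the relative interior of $G$. The claim holds in both cases.

The set $B_x$ is the union of at most $m$ compact convex sets, one for each constraint that is not active throughout $G$. Any two of its points can therefore be joined within it by at most $m$ steps.

Now let $[x,x']$ be a step of the given path. The half-planes $N_x$ and $N_{x'}$ share a nonzero vector $p$, and $g(x_\theta)^Tp\le0$ for all $\theta$. By (3.1), every feasible point $x_\theta+\alpha p$ with $\alpha\ge0$ lies in $\mathcal L$. The maximum feasible step

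$$\alpha(\theta)=\min_{i:\ a_i^Tp<0}\ \frac{\beta_i-a_i^Tx_\theta}{a_i^Tp}$$

is thus finite, and is the minimum of at most $m$ affine functions. The points $x_\theta+\alpha(\theta)p$ form a path of at most $m$ steps in $\partial G\cap\mathcal L$, leading from $B_x$ to $B_{x'}$.

Each end $x$ of the given path lies in $B_x$. Linking the $r$ new paths within the $r+1$ sets $B_x$ gives at most $(2r+1)m\le3mr$ steps. ∎

**3.2. Moving a path into faces of low dimension.** Passing to the boundary lowers the dimension of a face, but need not lower $\nu$. To limit the number of applications of Lemma 3.1, we first remove many dimensions at once.

Kalai and Kleitman [11] proved that any two vertices of a $k$-dimensional polytope with $f$ facets are joined by at most $f^{\,2+\log_2k}$ edges. We put

$$\Delta=(m+2)^{\,2+\log_2(n+1)},$$

and call the union of the vertices and edges of a polytope its *graph*.

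**Lemma 3.2.** *Suppose that two points with $\nu\le1$ are joined by a path of $r\ge1$ steps in $\mathcal L$. Then they are joined in $\mathcal L$ by a path of at most $4\Delta r$ steps, at every point $x$ of which $\dim F(x)\le n_++3$.*

*Proof.* Let $N$ be the span of the eigenvectors of $H$ with nonpositive eigenvalues. For each of the $r+1$ endpoints $x$ of the steps, define

$$V_x=\{p\in N:\ g(x)^Tp=0\},\qquad S_x=\{p\in V_x:\ x+p\in P\}.$$

For each step $[x,x']$, define $V=V_x\cap V_{x'}$ and

$$T=\{(\theta,p)\in[0,1]\times V:\ x_\theta+p\in P\}.$$

By (3.1), all the points $x+p$ and $x_\theta+p$ so obtained lie in $\mathcal L$. Hence $S_x$ and $T$ are polytopes, of dimension at most $n+1$ and with at most $m+2$ facets.

A point $p\in S_x$ lies on the graph of $S_x$ if and only if $\dim(\operatorname{lin}F(x+p)\cap V_x)\le1$. Similarly, the subspace $\operatorname{lin}F(x_\theta+p)\cap V$ has dimension at most one on the graph of $T$, and is zero at the vertices of $T$. Since $V_x$ and $V$ have codimension at most $n_++2$, every point of these graphs corresponds to a point of $P$ with $\dim F\le n_++3$.

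In each $T$, join a vertex with $\theta=0$ to a vertex with $\theta=1$ by at most $\Delta$ edges. Because $V$ has codimension at most one in $V_x$, the first vertex gives a point on the graph of $S_x$. Likewise, the second gives a point on the graph of $S_{x'}$. If $x$ is an end of the given path, then $p=0$ lies on the graph of $S_x$, since $\nu(x)\le1$.

Any two points on the graph of $S_x$ are joined within it by at most $\Delta+2$ steps. The total number of steps is at most $r\Delta+(r+1)(\Delta+2)\le4\Delta r$. ∎

**3.3. The cost of a detour.** The two lemmas combine as follows.

**Theorem 3.3.** *Let $\mathcal L$ be bounded. If two points with $\nu\le1$ are joined by a path of $r\ge1$ steps in $\mathcal L$, they are joined by a controlled path in $\mathcal L$ with at most*

$$4\Delta\,(3m)^{n_++2}\,r$$

*steps.*

*Proof.* Say that a path is of *type $j$* if each of its points has $\nu\le1$ or $\dim F\le j$. Lemma 3.2 provides a path of type $n_++3$, and a path of type 1 is controlled. It suffices to pass from type $j\ge2$ to type $j-1$ at the cost of a factor $3m$.

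All interior points of a step have the same smallest face, which we call its *carrier*. Consider a maximal sequence of consecutive steps with a common carrier $G$, where $\dim G=j$ and $\nu(G)\ge2$.

Suppose that an end $x$ of this sequence has $F(x)=G$. Then $x$ is not an end of the whole path, and the adjoining step has a carrier containing $G$. That carrier has $\nu\ge2$, so its dimension is at most $j$ and it equals $G$. This contradicts maximality. Both ends therefore lie in $\partial G$, and we may apply Lemma 3.1 to every such sequence. ∎

For concave problems, and more generally when $n_+=O(\log n)$, the factor in Theorem 3.3 is quasi-polynomial. The path that the theorem provides need not be a descent path.

## 4. An Exponential Lower Bound

We now show that a factor exponential in $n_+$ cannot be avoided.

**4.1. Definition of the problem.** Fix $d\ge2$ and let $n=d+2$. The variables are $x=(t,y,z_1,\dots,z_d)$. Define the constants

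$$M=3^{d+3},\quad R=M^4,\quad Y=R^d,\qquad \omega_j=R^{1-j},\quad D_j=2R^{j-1}\quad(1\le j\le d),$$

with $D_0=0$, and the linear functions

$$u_1=t,\qquad u_{j+1}=3z_j-y\quad(1\le j<d).$$

There are $3d+4$ constraints, in four groups:

**C1.** $z_j-u_j\ge0$ and $z_j+u_j\ge0$, for $1\le j\le d$;

**C2.** $y+t\ge0$ and $y-t\ge0$;

**C3.** $y\le Y$;

**C4.** $y\ge1$, and $z_j-D_j+Y(y-1)\ge0$ for $1\le j\le d$.

The objective is expressed in terms of $w_j=z_j-D_j$ and $v_j=u_j-3D_{j-1}$, which satisfy $v_1=t$ and $v_{j+1}=3w_j-y$. It is

$$\varphi=q-My-\frac MY\,h,\qquad q=\sum_{j=1}^d\omega_j(w_j^2-v_j^2),\qquad h=(t+2y)^2+y^2. \tag{4.1}$$

Every coefficient is a rational number with $O(n^2)$ bits. Note that $M\ge243$, and that $h\le10y^2$ on $P$.

The starting point is $x_0=(-1,1,D_1,\dots,D_d)$. At $x_0$ we have $u_1=-1$ and $0<u_j<D_j$ for $j\ge2$. The active constraints are $y+t\ge0$ and those of C4. These $n$ constraints are linearly independent, so $x_0$ is a nondegenerate vertex. Since $w_j=0$ and $v_j=-1$ at $x_0$ for every $j$,

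$$\gamma\equiv\varphi(x_0)<-1-M. \tag{4.2}$$

From now on, $\mathcal L$ refers to this value of $\gamma$.

The idea of the construction is as follows. Away from C2–C4, a negative eigenvalue can be removed only by making both constraints of a pair in C1 active, so that some $z_j$ is zero. This costs about $\omega_jD_j^2$, which can be afforded within $\mathcal L$ only when $y$ is large. At such values of $y$, each earlier variable $z_i$ must be close to $|u_i|$ on the scale of $y$. The signs of the $u_i$ can then change only in the order of a Gray code.

The first lemma uses feasibility alone.

**Lemma 4.1.** *Let $x\in P$.*

(a) *If $z_j\ge y/2$, then $u_i\ge y/2$ for all $i>j$.*

(b) *If $j<d$ and $z_j\le y/6$, then $u_{j+1}\le-y/2$, and $u_i\ge y/2$ for all $i>j+1$.*

*Proof.* If $z_j\ge y/2$ and $j<d$, then $z_{j+1}\ge u_{j+1}\ge y/2$, and (a) follows by induction. In case (b), $u_{j+1}=3z_j-y\le-y/2$. Hence $z_{j+1}\ge y/2$, and (a) applies. ∎

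**4.2. The reduced Hessians.** A set of constraints is called *pinning* if it contains a constraint of C2–C4, or both members of a pair in C1. A feasible point is *pinned* if its active set is pinning. Both members of the $j$-th pair are active exactly when $z_j=0$.

**Lemma 4.2.** *The Hessian of (4.1) is positive definite on the subspace $t=y=0$, and has $d$ positive and two negative eigenvalues. If a set of constraints is not pinning, its null space contains a plane on which $H$ is negative definite. In particular, every point with $\nu(x)\le1$ is pinned.*

*Proof.* For a direction $p=(t,y,z)$,

$$\tfrac12p^THp=\sum_j\omega_j(z_j^2-u_j^2)-\frac MY\,h(t,y).$$

When $t=y=0$, this is at least $(1-9/R)\sum_j\omega_jz_j^2$.

Given signs $\epsilon_j=\pm1$, the equations $z_j=\epsilon_ju_j$, $1\le j\le d$, define a plane parameterized by $(t,y)$. On this plane the sum vanishes, so $H$ is negative definite. The null space of a set that is not pinning contains one of these planes. ∎

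**4.3. Estimates in the level set.** Define

$$\sigma_j=\max(|v_j|-2D_j,\,0),\qquad e_j=w_j-\sigma_j,\qquad E=\sum_j\omega_je_j^2.$$

The next lemma shows that the decrease available in $\varphi$ is only linear in $y$, whereas the deviations $e_j$ are charged quadratically.

**Lemma 4.3.** *On $P$, $q\ge\frac12E-My$. On $\mathcal L$, $E\le24My$ and $|v_j|\le3^jY$.*

*Proof.* By C1, $|v_j|\le z_j+3D_{j-1}\le w_j+2D_j$. Hence $e_j\ge0$ whenever $\sigma_j>0$, and so $w_j^2\ge\sigma_j^2+e_j^2$. It follows that

$$q\ge E-\sum_j\ell_j,\qquad\text{where}\quad\ell_j=\omega_j(v_j^2-\sigma_j^2).$$

Since $v_j^2-\sigma_j^2\le4D_j|v_j|$ and $\omega_jD_j=2$, we have $\ell_j\le\min(8|v_j|,\ \omega_jv_j^2)$.

Next, $|v_1|\le y$ and $|v_{j+1}|\le3|v_j|+3|e_j|+y$. By induction,

$$|v_j|\le\tfrac12(3^j-1)y+f_j,\qquad\text{where}\quad f_j=\sum_{i<j}3^{j-i}|e_i|. \tag{4.3}$$

The Cauchy-Schwarz inequality gives

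$$\omega_jf_j^2\le E\sum_{i<j}(9/R)^{j-i}\le10E/R.$$

If $f_j\le\frac123^jy$, then $\ell_j\le8\cdot3^jy$. Otherwise $|v_j|\le2f_j$, and $\ell_j\le40E/R$. Therefore

$$\sum_j\ell_j\le12\cdot3^dy+40dE/R\le My+\tfrac12E,$$

which proves the first assertion.

Since $h\le10Yy$, we obtain $\varphi\ge\frac12E-12My$. On $\mathcal L$ we have $\varphi<0$, so $E\le24My$. In particular, $e_i^2\le24MYR^{d-1}\le Y^2$, and (4.3) gives $|v_j|\le3^jY$. ∎

A separate estimate is needed near the starting point.

**Lemma 4.4.** *If a constraint of C2 or C4 is active at $x\in\mathcal L$, then no $u_j$ vanishes at $x$.*

*Proof.* By Lemma 4.1(a), it suffices to show that $t\ne0$ and $z_1\ge y/2$. For C2 this is immediate, since $z_1\ge|t|=y$.

Suppose that a constraint of C4 is active. Since every $z_j$ is nonnegative, $y-1\le D_d/Y\le1/(2M)$. The inequalities $v_{j+1}^2\le18w_j^2+2y^2$ give

$$q\ge(1-18/R)w_1^2-t^2-4y^2/R.$$

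Combining this with $\varphi\le\gamma$ and (4.2), we find that

$$(1-18/R)w_1^2+1-t^2<M(y-1)+(4/R+10M/Y)\,y^2<0.51.$$

Thus $t\ne0$. Moreover, $t^2\le y^2<1.01$, so $|w_1|<1$ and $z_1>1>y/2$. ∎

**4.4. Sign changes along a controlled path.** Consider the following property of a point.

**S.** If $u_r=0$ for some $r<d$, then $u_{r+1}<0$, and $u_j>0$ for all $j>r+1$.

**Lemma 4.5.** *Every pinned point of $\mathcal L$ has property S.*

*Proof.* Suppose that $u_r=0$. By Lemma 4.1(b), it suffices to prove that $z_r\le y/6$.

Lemma 4.4 shows that no constraint of C2 or C4 is active. Lemma 4.1(b) excludes $z_j=0$ for $j<r$. If $z_r=0$, there is nothing to prove. The remaining possibilities are that $y=Y$, or that $z_j=0$ for some $j>r$.

In the latter case $e_j\le-D_j$, and Lemma 4.3 gives

$$24My\ge\omega_jD_j^2=4R^{j-1}\ge4R^r.$$

In both cases, therefore,

$$R^{r-1}\le6My/R. \tag{4.4}$$

Because $u_r=0$, we have $|v_r|=3D_{r-1}\le2D_r$. Hence $\sigma_r=0$ and $e_r=w_r$. Lemma 4.3 and (4.4) now give

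$$w_r^2\le24My\,R^{r-1}\le144M^2y^2/R=(12y/M)^2,$$

so that $|w_r|\le y/12$. Also, $D_r\le12My/R\le y/12$ by (4.4). Thus $z_r=D_r+w_r\le y/6$. ∎

**Lemma 4.6.** *Suppose that a path in $\mathbb R^n$ starts at $x_0$ and has property S at all of its points. If it reaches a point with $t=0$, it has at least $2^{d-2}$ steps. If it reaches a point at which every $u_j$ is positive, it has at least $2^{d-1}$ steps.*

*Proof.* A *$j$-alternation of length $k$* is a sequence of $k+1$ points, in order along the path, at which $u_j$ is alternately positive and negative and $u_i>0$ for all $i>j$.

Given such a sequence with $j<d$, insert between each two consecutive points a point of the path at which $u_j=0$. By property S, the result is a $(j+1)$-alternation of length $2k$.

The point $x_0$ and a point with $t=0$ form a 2-alternation of length one. The point $x_0$ and a point with every $u_j>0$ form a 1-alternation of length one. We obtain $d$-alternations of lengths $2^{d-2}$ and $2^{d-1}$ respectively.

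A $d$-alternation of length $k$ divides part of the path into $k$ stretches over which $u_d$ alternately rises and falls. Since $u_d$ is affine on each step, at least $k$ steps are needed. ∎

**4.5. The solution.** Since $t$ and $y$ are bounded on $P$ and $\varphi$ is strictly convex in $z$, the set $\mathcal L$ is compact. Hence a global minimizer $x^*$ exists.

**Lemma 4.7.** *The point $x^*$ is the only KKT point, and has $t=y=Y$.*

*Proof.* Let $x\in P$, and choose rates of change $\dot t,\dot y\in\{0,1\}$. Complete them to a direction by the recurrence

$$\dot u_1=\dot t,\qquad \dot z_j=\begin{cases}(u_j/z_j)\,\dot u_j&\text{if }z_j>0,\\ |\dot u_j|&\text{if }z_j=0,\end{cases}\qquad\dot u_{j+1}=3\dot z_j-\dot y.$$

This direction is feasible for C1. It satisfies $z_j\dot z_j=u_j\dot u_j$ and $|\dot z_j|\le|\dot u_j|\le\frac12(3^j-1)$.

Up to a constant, the $j$-th term of $q$ is

$$\omega_j(z_j^2-u_j^2)-4z_j+6\omega_jD_{j-1}u_j,$$

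where $0\le6\omega_jD_{j-1}\le1$. The derivative of $q$ along the direction therefore satisfies $|\dot q|\le5\sum_j|\dot u_j|<M$.

If $y<Y$, take $(\dot t,\dot y)=(0,1)$. The direction is feasible for C2, and also for C4 because $\dot z_j+Y>0$. Since $\dot h>0$, we have $\dot\varphi<\dot q-M<0$.

If $y=Y$ and $t<Y$, take $(\dot t,\dot y)=(1,0)$. The constraint $y-t\ge0$ and those of C4 are inactive, so the direction is feasible. Since $\dot h=2(t+2Y)\ge2Y$, we have $\dot\varphi\le\dot q-2M<0$.

Every KKT point thus lies in the face $t=y=Y$. On this face $\varphi$ is strictly convex, so there is only one. ∎

**Lemma 4.8.** *The objective decreases strictly along the segment from $x_0$ to $x^*$.*

*Proof.* Let $p=x^*-x_0$. At $x_0$ we have $w_j=0$ and $v_j=-1$, and the derivative of $h$ along $p$ is positive. Using Lemma 4.3 to bound $v_j(x^*)$ for $j\ge2$, we obtain

$$g(x_0)^Tp\le2(Y+1)+2\sum_{j\ge2}\omega_j(3^jY+1)-M(Y-1)\le3Y+2-M(Y-1)<0.$$

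Optimality of $x^*$ gives $g(x^*)^Tp\le0$. The affine function $g(x_0+\alpha p)^Tp$ is therefore negative for $0\le\alpha<1$. ∎

**4.6. The main result.** We can now compare controlled and uncontrolled paths.

**Theorem 4.9.** *For every $n\ge4$, the problem of Section 4.1 has $n$ variables, $3n-2$ constraints, a nonsingular Hessian with two negative eigenvalues, and a unique KKT point $x^*$. Let $\mathcal L$ be the level set determined by the nondegenerate vertex $x_0$. Then:*

(a) *a single step, along which $\varphi$ decreases strictly, leads from $x_0$ to $x^*$;*

(b) *every controlled path in $\mathcal L$ from $x_0$ to $x^*$ has at least $2^{n-3}$ steps;*

(c) *at every point $x$ of a controlled path in $\mathcal L$ that starts at $x_0$ and has fewer than $2^{n-4}$ steps,*

$$\varphi(x_0)-\varphi(x)\le\tfrac7{11}\bigl(\varphi(x_0)-\varphi(x^*)\bigr).$$

*In particular, every inertia-controlling method that starts at $x_0$ and uses no temporary constraints takes at least $2^{n-3}$ nonzero steps to reach a KKT point.*

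*Proof.* The properties of $H$ and $x^*$, and part (a), are given by Lemmas 4.2, 4.7 and 4.8.

By Lemmas 4.2 and 4.5, every point of a controlled path in $\mathcal L$ has property S. At $x^*$ we have $z_1\ge t=y$, so every $u_j$ is positive. Lemma 4.6 gives (b), and Lemma 2.1 then gives the final assertion.

Lemma 4.6 also shows that a path as in (c) remains in the region $t<0$. There $h\le5y^2$, and Lemma 4.3 gives $\varphi\ge-7MY$.

On the other hand, consider the point with $t=y=Y$ and $z_j=u_j$ for all $j$. It has $z_j\ge Y$, so it is feasible and satisfies $0\le w_j\le v_j$. Hence $q\le0$ at this point, and $\varphi(x^*)\le-11MY$. Since $\gamma<0$,

$$\gamma-\varphi(x)\le\gamma+7MY\le\tfrac7{11}(\gamma+11MY)\le\tfrac7{11}\bigl(\gamma-\varphi(x^*)\bigr).\qquad∎$$

Lemma 4.2 exhibits two strictly negative eigenvalues at every unpinned point. The bound therefore also covers methods that allow one negative eigenvalue and any number of zero eigenvalues.

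The two restrictions in the theorem are needed. First, suppose that a path may leave $\mathcal L$. The faces $t=-y$ and $y=Y$ both have $\nu\le1$, and one step in each leads from $x_0$ to $x^*$. Second, suppose that a temporary constraint may be chosen with foresight. A hyperplane involving only $t$ and $y$ and containing both $x_0$ and $x^*$ makes the step in (a) admissible.

## 5. Problems with Simple Bounds

The gap does not depend on a complicated feasible region. Write C1–C4 as $\mathcal Ax\ge\beta$, and consider the following problem in $4d+6$ variables:

$$\underset{x,\,s}{\text{minimize}}\quad\Phi(x,s)=\varphi(x)+\rho\,\|\mathcal Ax-\beta-s\|^2\qquad\text{subject to}\quad s\ge0. \tag{5.1}$$

Let $\xi_0=(x_0,\mathcal Ax_0-\beta)$ and $\xi^*=(x^*,\mathcal Ax^*-\beta)$. Let $\mathcal L_\rho$ be the set of feasible points of (5.1) with $\Phi\le\Phi(\xi_0)=\gamma$.

**Theorem 5.1.** *For each $d\ge2$ and all sufficiently large $\rho$, problem (5.1) has the following properties:*

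(a) *its Hessian is nonsingular with two negative eigenvalues, and the bounds active at $\xi_0$ give a positive-definite reduced Hessian;*

(b) *$\Phi$ decreases strictly along the segment from $\xi_0$ to $\xi^*$;*

(c) *every controlled path in $\mathcal L_\rho$ from $\xi_0$ to a KKT point, or to a point with $\Phi\le\Phi(\xi^*)$, has at least $2^{d-1}$ steps.*

*Proof.* Put $\delta=\mathcal Ax-\beta-s$. In the variables $(x,\delta)$ the Hessian is $\operatorname{diag}(H,2\rho I)$. Because $x_0$ is a vertex, the Hessian of $\|\delta\|^2$ is positive definite on the null space of the bounds active at $\xi_0$. This proves (a). Part (b) follows from Lemma 4.8, since $\delta=0$ on the segment.

When $s\ge0$, the constraints C1–C4 are violated by at most $\|\delta\|$. Hence $|t|$ and $|y|$ are at most $Y+2\|\delta\|$. Since $\varphi$ is strictly convex in $z$, there are positive constants $\kappa$ and $C$, independent of $\rho$, such that

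$$\Phi\ge\kappa\|z\|^2+(\rho-C)\|\delta\|^2-C.$$

Consider any sequence of points of $\mathcal L_\rho$ with $\rho\to\infty$. It is bounded, and $\delta\to0$. On a subsequence, the set $\mathcal I=\{i:s_i=0\}$ is constant and $x$ converges to a point $\bar x\in\mathcal L$ at which the constraints of $\mathcal I$ are active. We use this observation twice.

First, suppose that the points of the sequence have $\nu\le1$ for (5.1). The null space of their active bounds contains $(p,\mathcal Ap)$ whenever $a_i^Tp=0$ for all $i\in\mathcal I$, and the curvature along this vector is $p^THp$. By Lemma 4.2, $\mathcal I$ is pinning, so $\bar x$ has property S. The conclusions of S are strict inequalities, so S cannot fail at every point of the sequence. Thus, for large $\rho$, every point of $\mathcal L_\rho$ with $\nu\le1$ has property S.

Second, suppose that the points of the sequence are KKT points of (5.1). Then $g(x)$ lies in the closed cone generated by $\{a_i:i\in\mathcal I\}$. The same holds at $\bar x$, so $\bar x=x^*$ by Lemma 4.7. If instead $\Phi\le\Phi(\xi^*)$ along the sequence, then $\varphi(\bar x)\le\varphi(x^*)$, and again $\bar x=x^*$. Thus, for large $\rho$, every $u_j$ is positive at the end of a path as in (c).

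Applying Lemma 4.6 to the $x$-component of the path proves (c). ∎

## 6. Conclusions and Open Questions

Within a bounded level set, faces with at most one nonpositive eigenvalue suffice to connect whatever points of those faces can be connected at all (Theorem 3.3). They do not suffice to do so quickly (Theorem 4.9). The loss is at most quasi-polynomial unless $H$ has many positive eigenvalues, and it can be exponential with only two negative ones.

We have not determined whether a limit of two, or any larger fixed limit, can also cost an exponential factor. Our example says nothing about this, because a limit of two places no restriction on it. The example is also badly scaled, and the price of inertia control on well-scaled problems is unknown.

Finally, Theorem 4.9(a) shows that a good step exists, but not that the methods of [3] or [14] would find it. Since one well-chosen temporary constraint removes the obstruction, it would be useful to have a rule for introducing such constraints in the course of a run.
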